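# Optimal Strong Order for the Stochastic Differential Equation of Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the stochastic differential equation of Schäffler, Schultz, and Weinzierl can be solved from $N$ observations of the driving Brownian motion. The dimension $n\ge2$, the noise level, and the time horizon are fixed. For objectives with bounded gradients and bounded $\beta$-Hölder Hessians, $0\le\beta\le1$, the Euler method has root mean square error $O(N^{-(3+\beta)/4})$, uniformly in the number of objectives. No method that observes values and time integrals of the Brownian motion at adaptively chosen times has a better worst-case order, even for two convex objectives. Further smoothness does not restore the order $3/2$ available in scalar optimization. One pair of convex $C^\infty$ objectives forces an error of at least $c/(N\log(N+1))$ for observation times fixed in advance, and $O(\sqrt N)$ uniformly smooth convex objectives force an error of at least $c/N$ for adaptive times.

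**Key Words.** Vector optimization problems, stochastic differential equations, Euler method, strong approximation, lower bounds.

## 1. Introduction

We consider the problem

$$\text{(VOP)}\quad \min_{x\in\mathbb R^n}\,(f_1(x),\dots,f_m(x)),$$

with $f_1,\dots,f_m\in C^2$ and minimization in the sense of Pareto. Let $\alpha(x)$ solve

$$\text{(QOP}(x))\quad \min\Big\{\Big|\sum_{i=1}^m\alpha_i\nabla f_i(x)\Big|^2:\ \alpha_i\ge0,\ \sum_{i=1}^m\alpha_i=1\Big\},$$

and put $q(x)=\sum_i\alpha_i(x)\nabla f_i(x)$. Here, $|\cdot|$ is the Euclidean norm or the associated operator norm. Schäffler, Schultz, and Weinzierl (Ref. 1) explore the Pareto set by computing a path of

$$\text{(SDE)}\quad dX_t=-q(X_t)\,dt+\epsilon\,dB_t,\qquad X_0=x_0,$$

where $B$ is an $n$-dimensional Brownian motion and $\epsilon>0$. They use the Euler method with a stepsize control. We ask how far any other numerical method can improve on this choice. Throughout, the time horizon is $[0,1]$.

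**Definition 1.1.** For $g\in C^2(\mathbb R^n)$ and $0\le\beta\le1$, let

$$\|g\|_\beta=\max\Big\{\sup|\nabla g|,\ \sup|\nabla^2g|,\ \sup_{x\ne y}\frac{|\nabla^2g(x)-\nabla^2g(y)|}{|x-y|^\beta}\Big\}.$$

The class $\mathcal F_\beta(K)$ consists of all $f=(f_1,\dots,f_m)$, with $m$ arbitrary, such that $\|f_i\|_\beta\le K$ for every $i$.

The case $\beta=0$ corresponds to the smoothness assumed in Ref. 1.

**Definition 1.2.** An observation at time $s\in[0,1]$ returns $(B_s,\int_0^sB_t\,dt)$. An adaptive method makes observations one after another, in any temporal order, and then stops with an output $\hat X$. Its decisions and its output are measurable functions of the earlier answers and of a random seed independent of $B$. It may use complete knowledge of $f$.

We denote by $e_N(f)$ the infimum of $(\mathbb E|X_1-\hat X|^2)^{1/2}$ over the adaptive methods with at most $N$ observations on average. We denote by $e_N^0(f)$ the infimum over the methods that observe at $N$ deterministic times.

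This definition covers every stepsize control that refines one fixed Brownian path. It also covers the Wagner–Platen scheme, which gives $e_N^0(f)=O(N^{-3/2})$ if $m=1$ and $f$ is smooth with bounded derivatives (Ref. 2).

For $m\ge2$, the difficulty is the roughness of $q$. Theorem 2.1(ii) of Ref. 1 asserts that $q$ is locally Lipschitzian. This is not correct: Svaiter (Ref. 3) proved that $q$ is locally Hölder continuous with exponent $1/2$, and that this exponent is optimal even for two polynomials of degree at most two. Liu, Tong, and Liu (Ref. 4) study the dynamics (SDE) as a method for approaching the Pareto front.

For bounded $1/2$-Hölder drifts, Butkovsky, Dareiotis, and Gerencsér (Ref. 5) show that the Euler method has every strong order below $3/4$. To our knowledge, this is the best order that has been available for (SDE), however smooth the objectives are. Ref. 6 gives related estimates for fractional Sobolev drifts with integrability exponent at least $\max(n,2)$. Ellinger, Müller-Gronbach, and Yaroslavtseva (Ref. 7) show that $3/4$ cannot be exceeded over all $1/2$-Hölder drifts by observations at deterministic times. Their examples are scalar Weierstrass functions. These do not occur in (SDE), since $q$ is locally Lipschitzian for $n=1$.

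In this paper, we prove that, for $n\ge2$, $0\le\beta\le1$, and $K\ge K_0(n)$,

$$cN^{-(3+\beta)/4}\le\sup_{f\in\mathcal F_\beta(K)}e_N(f)\le CN^{-(3+\beta)/4}.\tag{1}$$

Thus, the optimal order rises from $3/4$ to $1$ with the smoothness of the objectives, although the optimal Hölder exponent of $q$ stays at $1/2$. Section 2 collects properties of the drift. Section 3 shows that the equidistant Euler method attains the upper bound in (1). Section 4 gives convex examples that prove the lower bound, together with lower bounds for $C^\infty$ objectives.

## 2. Properties of the Drift

Let $f\in\mathcal F_\beta(K)$. The letters $c,C$ denote positive constants that may change from line to line. In Sections 2 and 3, they depend only on $n,K,\epsilon$, unless stated otherwise. We choose $\alpha(x)$ Borel measurable, for instance as the minimizer of least norm.

Part (i) of the first lemma is due to Svaiter (Ref. 3). Part (ii) bounds a squared increment of $q$ by terms that telescope along a path.

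**Lemma 2.1.** Put $p(x)=2\sum_i\alpha_i(x)\nabla^2f_i(x)q(x)$. Then $|q|\le K$, $|p|\le2K^2$, and the following hold for all $x,h\in\mathbb R^n$:

(i) $|q(x+h)-q(x)|^2\le2K^2|h|$;

(ii) $|q(x+h)-q(x)|^2\le2\big(|q(x)|^2-|q(x+h)|^2+p(x)\cdot h\big)+4K^2\big(|h|^{1+\beta}+|h|^2\big)$.

**Proof.** The bounds on $q$ and $p$ are immediate. Put $y=x+h$ and $v=\sum_i\alpha_i(x)\nabla f_i(y)$, so that $|v-q(x)|\le K|h|$. Since $q(y)$ is the point of least norm in a convex set containing $v$,

$$q(y)\cdot(v-q(y))\ge0.\tag{2}$$

(i) By (2), $q(y)\cdot(q(y)-q(x))\le K^2|h|$. Exchange $x$ and $y$ and add.

(ii) By (2), $|v-q(y)|^2\le|v|^2-|q(y)|^2$. The Taylor formula for the gradients gives

$$|v|^2\le|q(x)|^2+p(x)\cdot h+2K^2|h|^{1+\beta}+K^2|h|^2.$$

Insert these bounds into $|q(y)-q(x)|^2\le2|v-q(y)|^2+2|v-q(x)|^2$. □

**Lemma 2.2.** Let $0<\sigma\le1$ and $M\le2/\sigma$. Let $Z_0,\dots,Z_M$ be adapted to a filtration $(\mathcal G_j)$, with

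$$|\mathbb E(Z_{j+1}-Z_j\mid\mathcal G_j)|\le C\sigma,\qquad \mathbb E|Z_{j+1}-Z_j|^2\le C\sigma.$$

Then,

$$\sum_{j<M}\mathbb E|q(Z_{j+1})-q(Z_j)|^2\le C\sigma^{(\beta-1)/2}.$$

**Proof.** Sum Lemma 2.1(ii) along the sequence and take expectations. The terms $|q|^2$ telescope and contribute at most $2K^2$. The terms containing $p$ contribute at most $CM\sigma$. By the Jensen inequality, the remaining terms contribute at most $CM\sigma^{(1+\beta)/2}$. □

Both halves of (1) use the Zvonkin transformation (Ref. 8), in the resolvent form of Ref. 9. We include the standard argument.

**Lemma 2.3.** For each $\eta\in(0,1/2]$, there are $\lambda\ge1$ and $\tau\in(0,1/2]$, depending only on $n,K,\epsilon,\eta$, with the following properties:

(i) There is $u\in C^2(\mathbb R^n;\mathbb R^n)$ with $|u|+|Du|+|D^2u|\le\eta$ and

$$(\epsilon^2/2)\Delta u=\lambda u+(I+Du)q.\tag{3}$$

(ii) If two solutions $X,X'$ of the equation in (SDE), driven by the same Brownian motion, start at $y,y'$ at a time $t\in[1-\tau,1]$, then

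$$\mathbb E|X_1-X_1'-(y-y')|\le\eta|y-y'|.$$

**Proof.** (i) Let $P_t\varphi(x)=\mathbb E\varphi(x+\epsilon B_t)$, and let $[\varphi]$ be the $1/2$-Hölder seminorm. Differentiation of the Gaussian kernel gives

$$|DP_t\varphi|\le Ct^{-1/2}\sup|\varphi|,\qquad |D^2P_t\varphi|\le Ct^{-3/4}[\varphi].$$

Hence, $R_\lambda=\int_0^\infty e^{-\lambda t}P_t\,dt$ maps $C_b^{1/2}$ into $C_b^2$ with norm at most $C\lambda^{-1/4}$. By Lemma 2.1(i), the map $u\mapsto-R_\lambda((I+Du)q)$ is a contraction of $C_b^2$ for large $\lambda$. Its fixed point solves (3) and has norm at most $C\lambda^{-1/4}$.

(ii) Use (i) with $\eta/8$, and put $\Phi=\mathrm{id}+u$ and $J=D\Phi$. The Itô formula gives

$$d\Phi(X_s)=\lambda u(X_s)\,ds+\epsilon J(X_s)\,dB_s.\tag{4}$$

Let $Z_s=\Phi(X_s)-\Phi(X_s')$. Then $|X_s-X'_s|\le2|Z_s|$, and $u,J$ are Lipschitzian. The Gronwall lemma therefore gives $\mathbb E|Z_1-Z_t|^2\le C_\eta\tau|y-y'|^2$. Since $|Du|\le\eta/8$,

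$$|X_1-X_1'-(y-y')|\le(\eta/2)|y-y'|+2|Z_1-Z_t|.$$

It remains to choose $\tau$ small. □

As an equation for $\Phi(X)$, (4) has Lipschitz coefficients. In particular, (SDE) has a unique strong solution.

## 3. Error of the Euler Method

Let $\sigma=1/N$ and $t_k=k\sigma$. The Euler process is given by $Y_0=x_0$ and

$$Y_t=Y_{t_k}-(t-t_k)q(Y_{t_k})+\epsilon(B_t-B_{t_k}),\qquad t_k\le t\le t_{k+1}.$$

The computation of $Y_1$ requires $N$ values of $B$ and $N$ values of $q$.

**Theorem 3.1.** Let $0\le\beta\le1$ and $f\in\mathcal F_\beta(K)$. Then, for all $N\ge1$,

$$\Big(\mathbb E\sup_{0\le t\le1}|X_t-Y_t|^2\Big)^{1/2}\le CN^{-(3+\beta)/4},$$

where $C$ depends only on $n,K,\epsilon$.

**Proof.** Take $u$ from Lemma 2.3(i) with $\eta=1/2$, and put $\Phi=\mathrm{id}+u$ and $J=D\Phi$. Write $y_k=Y_{t_k}$, and let $\mathbb E_k$ denote expectation given $B$ up to time $t_k$. By the Itô formula, $\Phi(Y)$ satisfies (4) with the additional term $dQ_t$, where

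$$Q_t=\int_0^tJ(Y_s)\big(q(Y_s)-q(y_{\lfloor Ns\rfloor})\big)\,ds.$$

The Doob inequality and the Gronwall lemma give

$$\mathbb E\sup_t|X_t-Y_t|^2\le C\,\mathbb E\sup_t|Q_t|^2.$$

With $\Lambda=\sigma^{(\beta-1)/2}\ge1$, it therefore suffices to show that

$$\mathbb E\sup_t|Q_t|^2\le C\sigma^2\Lambda.\tag{5}$$

*Step 1. A norm adapted to the scheme.* For a random sequence $(R_k)_{k<N}$, put

$$\langle R_k\rangle=\Big(\Lambda^{-1}\sum_{k<N}\mathbb E|R_k|^2\Big)^{1/2}.$$

The constant sequence $\sqrt\sigma$ has norm at most $1$. For a function $\varphi$ with vector or matrix values, put

$$V_\theta\varphi(x)=\big(\mathbb E|\varphi(x+\epsilon B_\theta)-\varphi(x)|^2\big)^{1/2},$$

$$\|\varphi\|_*=\sup|\varphi|+[\varphi]+\sup_{0<\theta\le\sigma}\langle V_\theta\varphi(y_k)\rangle.$$

We have $\|\varphi\psi\|_*\le C\|\varphi\|_*\|\psi\|_*$. Since $u$ and $J$ are bounded and Lipschitzian, $\|u\|_*+\|J\|_*\le C$.

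Let $0<\theta\le\sigma$. The point $Y_{t_k+\theta}$ differs from $y_k+\epsilon(B_{t_k+\theta}-B_{t_k})$ by at most $K\theta$. Hence,

$$\Big|\big(\mathbb E_k|\varphi(Y_{t_k+\theta})-\varphi(y_k)|^2\big)^{1/2}-V_\theta\varphi(y_k)\Big|\le C[\varphi]\sqrt\sigma.\tag{6}$$

Apply Lemma 2.2 to $z+Y$ at the times $t_0,t_0+\theta,t_1,t_1+\theta,\dots,t_N$. Together with (6) and Lemma 2.1(i), this gives

$$\sup_{z\in\mathbb R^n}\|q(\cdot+z)\|_*\le C.\tag{7}$$

Next, differentiate the Gaussian kernel, subtract the constant $\varphi(x)$ from $\varphi$, and use the Cauchy–Schwarz inequality. We get

$$|DP_\theta\varphi(y)|\le C\theta^{-1/2}\big(V_\theta\varphi(x)+[\varphi]\,|y-x|^{1/2}\big).\tag{8}$$

Since $\mathbb E_k\varphi(Y_{t_k+\theta})=P_\theta\varphi(y_k-\theta q(y_k))$, the mean value inequality and (8) yield

$$\langle\mathbb E_k\varphi(Y_{t_k+\theta})-P_\theta\varphi(y_k)\rangle\le C\sqrt\sigma\,\|\varphi\|_*.\tag{9}$$

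Finally, let $g=\lambda u+Jq$. Then $\|g\|_*\le C$ by (7), and $P_\sigma J-J=\int_0^\sigma DP_\theta g\,d\theta$ by (3). Thus, (8) with $y=x$ gives

$$\langle(P_\sigma J-J)(y_k)\rangle\le C\sqrt\sigma.\tag{10}$$

*Step 2. A corrector.* As in the usual martingale approximation for Markov chains, we remove the bias of one step by solving a Poisson equation. Let

$$T=\int_0^\sigma P_\theta\,d\theta-(\sigma/2)(I+P_\sigma).$$

This operator is convolution with a signed measure of total variation at most $2\sigma$. For $j\ge1$, the remainder formula of the trapezoidal rule gives

$$P_{j\sigma}T=-\tfrac12\int_0^\sigma\theta(\sigma-\theta)\,\partial_\theta^2P_{j\sigma+\theta}\,d\theta.$$

The second time derivative of the Gaussian kernel has $L^1$ norm at most $Ct^{-2}$. Hence, $P_{j\sigma}T$ is convolution with a measure of total variation at most $C\sigma/j^2$. Consequently,

$$w=(\sigma/2)q-\sum_{j\ge0}P_{j\sigma}Tq$$

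is the convolution of $q$ with a measure of total variation at most $C\sigma$. By (7) and the Minkowski inequality, and by telescoping the series,

$$\|w\|_*\le C\sigma,\qquad P_\sigma w-w=\int_0^\sigma(P_\theta q-q)\,d\theta.\tag{11}$$

*Step 3. The corrected increments.* Put

$$d_k=Q_{t_{k+1}}-Q_{t_k}-(Jw)(y_{k+1})+(Jw)(y_k).$$

By (6), (7), and (11), $\langle d_k\rangle\le C\sigma$. We claim that $\langle\mathbb E_kd_k\rangle\le C\sigma^{3/2}$. Write $R_k\simeq R_k'$ if $\langle R_k-R_k'\rangle\le C\sigma^{3/2}$.

On the $k$th step, $\mathbb E_k|J(Y_s)-J(y_k)|^2\le C\sigma$. The Cauchy–Schwarz inequality with (6) and (7), followed by (9) and (11), gives

$$\begin{aligned}
\mathbb E_k(Q_{t_{k+1}}-Q_{t_k})&\simeq J(y_k)\int_0^\sigma\mathbb E_k\big(q(Y_{t_k+\theta})-q(y_k)\big)\,d\theta\\
&\simeq J(y_k)(P_\sigma w-w)(y_k).
\end{aligned}$$

On the other hand, $\|Jw\|_*\le C\sigma$, so that (9) gives

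$$\mathbb E_k(Jw)(y_{k+1})-(Jw)(y_k)\simeq(P_\sigma(Jw)-Jw)(y_k).$$

Expansion of the product gives the pointwise bound

$$|P_\sigma(Jw)-Jw-J(P_\sigma w-w)|\le|P_\sigma J-J|\,|w|+C\sqrt\sigma\,V_\sigma w.$$

By (10) and (11), the right-hand side evaluated at $y_k$ is $\simeq0$. This proves the claim.

Now, apply the Doob inequality to the sums of $d_k-\mathbb E_kd_k$, and the Cauchy–Schwarz inequality to the sums of $\mathbb E_kd_k$. We obtain

$$\mathbb E\max_{j\le N}\Big|\sum_{k<j}d_k\Big|^2\le8\Lambda\langle d_k\rangle^2+2N\Lambda\langle\mathbb E_kd_k\rangle^2\le C\sigma^2\Lambda.$$

Both $Jw$ and the variation of $Q$ within one step are bounded by $C\sigma$. Hence, (5) follows. □

The global bounds on the derivatives can be dropped if the error is measured in probability. We use the growth condition of Ref. 1.

**Assumption A.** Outside some ball, $x\cdot q(x)\ge\frac12(1+n\epsilon^2)\max(1,|q(x)|)$.

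**Corollary 3.1.** Let $f\in C^2$ have locally $\beta$-Hölder Hessians, $0\le\beta\le1$, and let Assumption A hold. Then the sequence $N^{(3+\beta)/4}\sup_{t\le1}|X_t-Y_t|$ is bounded in probability.

**Proof.** For each $R$, multiplication of the objectives by a smooth cutoff gives a problem in some $\mathcal F_\beta(K_R)$ with the same drift on $\{|x|\le R+1\}$. This defines $X$ up to explosion. No explosion occurs, since the drift $-2x\cdot q(x)+n\epsilon^2$ of $|X|^2$ is bounded above.

Choose $R$ so that $\sup_{t\le1}|X_t|<R$ with probability as close to one as desired. On this event, $X$ solves the modified problem. The two Euler processes also agree, unless the error for the modified problem reaches $1$. Theorem 3.1 now gives the assertion. □

## 4. Lower Bounds and Examples

In this section, $n\ge2$, and constants may also depend on $x_0$ and $\beta$. We write $\mathbb B(x,\rho)$ for closed balls and $\mathbf e_1,\mathbf e_2$ for the first two unit vectors.

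We use the following consequence of the two-sided Gaussian bounds of Aronson (Ref. 10). If $|q|\le K$, then

$$c\operatorname{vol}S\le\mathbb P(X_t\in S)\le C\operatorname{vol}S\tag{12}$$

for all $t\in[1/2,1]$ and all Borel sets $S\subset\mathbb B(0,4)$.

The next theorem converts second differences of $q$ into a lower bound. Its proof changes the Brownian path where it has not been observed. This idea comes from the coupling of noise in Refs. 7 and 11. We change one short interval at a time, which allows adaptive methods.

**Theorem 4.1.** For each $A\ge1$, there is $c>0$, depending only on $n,K,\epsilon,x_0,A$, with the following property. Let $f\in\mathcal F_\beta(K)$ and $b(x)=q(x)-x$. Let $\ell,\delta>0$ satisfy $\ell\le c$ and $\ell^2\le c\delta$. Let $S\subset\mathbb B(0,4)$ be a Borel set such that, for each $x\in S$:

(a) $d(x):=b(x+\ell\mathbf e_1)+b(x-\ell\mathbf e_1)-2b(x)$ satisfies $|d(x)|\ge\delta$;

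(b) $b$ is Lipschitzian on $\mathbb B(x,2\ell)$ with constant $A\delta/\ell$.

Then:

(i) $e_N(f)\ge c\,\delta\ell\,(\operatorname{vol}S)^{1/2}$ if $N\le c\,\ell^{-2}\operatorname{vol}S$;

(ii) $e_N^0(f)\ge c\,\delta\ell\,(\operatorname{vol}S)^{1/2}$ if $N\le c\,\ell^{-2}$.

**Proof.** We may assume that $\operatorname{vol}S>0$ and that the output $\hat X$ is square integrable. Put $\zeta=1/(64A)$ and $\eta=1/(32A)$, and take $\tau$ from Lemma 2.3. For small $c$, we have

$$K\ell\le\zeta,\qquad 16K\ell^2\le\delta,\qquad \ell^2\le\tau.$$

Let $M=\lfloor\tau/\ell^2\rfloor$ and $s_k=1-(M-k)\ell^2$, $0\le k\le M$. We call $(s_k,s_{k+1})$ the $k$th cell.

*Step 1. The unobserved part of a cell.* Write

$$\epsilon\ell^{-1}(B_{s_k+\ell^2t}-B_{s_k})=\Pi_k(t)+U_k(t),\qquad0\le t\le1,$$

where $\Pi_k$ is the polynomial of degree at most two with the same end values and the same integral as the left-hand side. It is the conditional expectation of the left-hand side given these data. Hence, the Gaussian process $U_k$ is independent of the collection $\mathcal R_k$ consisting of $\Pi_k$, the increments of $B$ outside the cell, and the seed.

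The laws of $\Pi_k$ and $U_k$ depend only on $n$ and $\epsilon$. Since the Wiener measure has full support, $U_k$ has full support in

$$\mathcal U=\Big\{\varphi\in C([0,1];\mathbb R^n):\ \varphi(0)=\varphi(1)=\int_0^1\varphi=0\Big\}.$$

Let $I_k$ be the indicator of the event that the method never observes in the $k$th cell. Observations outside this cell do not depend on $U_k$. So, if $I_k=1$ for one value of $U_k\in\mathcal U$, the whole run is the same for every value. Therefore,

$$I_k,\quad I_k\hat X,\quad I_kI_j\qquad\text{are functions of }\mathcal R_k.\tag{13}$$

*Step 2. A test variable.* Choose $\varphi\in\mathcal U$ with $|\varphi|\le1$ that equals $\mathbf e_1$ on one interval of length $(1-\zeta)/2$ and $-\mathbf e_1$ on another. For $i=0,1$, let $\mathcal N_i$ be the open $\zeta$-neighborhood of $i\varphi$ in $\mathcal U$. Put $\pi_i=\mathbb P(U_k\in\mathcal N_i)>0$. Define

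$$E_k=\{X_{s_k}\in S,\ \sup|\Pi_k|<\zeta\},\qquad \mu=\sum_{k<M}\mathbb P(E_k).$$

By (12), $\mathbb P(E_k)$ lies between two constant multiples of $\operatorname{vol}S$. Thus, $\mu\ge c_1\ell^{-2}\operatorname{vol}S$ for a constant $c_1>0$.

The sum $\sum_k\mathbb E[(1-I_k)1_{E_k}]$ is at most $N$ in case (i), and at most $CN\operatorname{vol}S$ in case (ii). In both cases, for small $c$,

$$\sum_k\mathbb E[I_k1_{E_k}]\ge\mu/2.\tag{14}$$

Let $v_k=-d(X_{s_k})/|d(X_{s_k})|$ on $E_k$, and $v_k=0$ elsewhere. Put

$$r_k=v_k\big(\pi_1^{-1}1_{\mathcal N_1}(U_k)-\pi_0^{-1}1_{\mathcal N_0}(U_k)\big),\qquad R=\sum_kI_kr_k.$$

We have $\mathbb E(r_k\mid\mathcal R_k)=0$, and $r_j$ is a function of $\mathcal R_k$ for $j<k$. By (13), the terms of $R$ are orthogonal to each other and to $\hat X$. Hence,

$$\mathbb E[\hat X\cdot R]=0,\qquad \mathbb E|R|^2\le C\mu.\tag{15}$$

*Step 3. Correlation with the solution.* Fix $k$. For $i=0,1$, replace $U_k$ by an independent sample from its law conditioned on $\mathcal N_i$, and let $X^i$ be the resulting solution. It is well defined, since the new driving path has a law absolutely continuous with respect to the Wiener measure. By (13),

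$$\mathbb E[I_kr_k\cdot X_1]=\mathbb E[I_kv_k\cdot(X_1^1-X_1^0)].\tag{16}$$

Suppose that $E_k$ occurs, and write $x=X_{s_k}$ and $\xi^i(t)=X^i_{s_k+\ell^2t}$. The drift moves the solution by at most $K\ell^2$ within the cell. Therefore,

$$|\xi^i(t)-x-i\ell\varphi(t)|\le3\zeta\ell,$$

and both paths stay in $\mathbb B(x,2\ell)$. At the end of the cell, their difference is

$$H_k=-\ell^2\int_0^1\big(\xi^1-\xi^0+b(\xi^1)-b(\xi^0)\big)\,dt.$$

Since the elements of $\mathcal U$ have integral zero, $|\int_0^1(\xi^1-\xi^0)|\le2K\ell^2$. By (b), the integral of $b(\xi^1)-b(\xi^0)$ is within $6\zeta A\delta$ of $\int_0^1(b(x+\ell\varphi)-b(x))$. The latter is within $2\zeta A\delta$ of $d(x)/2$. Consequently,

$$|H_k+\ell^2d(x)/2|\le\ell^2(2K\ell^2+8\zeta A\delta)\le\delta\ell^2/4.$$

As $\delta\le|d(x)|\le2A\delta$, we obtain on $E_k$

$$v_k\cdot H_k\ge\delta\ell^2/4,\qquad |H_k|\le2A\delta\ell^2.$$

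After $s_{k+1}$, both solutions are driven by the same Brownian increments, which are independent of $E_k$ and of the two positions at time $s_{k+1}$. Lemma 2.3(ii) gives

$$\mathbb E\big[1_{E_k}|X_1^1-X_1^0-H_k|\big]\le2A\eta\,\delta\ell^2\,\mathbb P(E_k)=\delta\ell^2\,\mathbb P(E_k)/16.$$

Now, sum (16), using (14) for the main terms and $I_k\le1$ for the error terms. This yields

$$\mathbb E[X_1\cdot R]\ge\delta\ell^2\mu\,(1/8-1/16).$$

By (15) and the Cauchy–Schwarz inequality, $(\mathbb E|X_1-\hat X|^2)^{1/2}\ge c\,\delta\ell^2\sqrt\mu$. The lower bound for $\mu$ completes the proof. □

We now construct problems to which this criterion applies.

**Theorem 4.2.** Let $n\ge2$, $\epsilon>0$, $x_0\in\mathbb R^n$, and $0\le\beta\le1$. There are $K_0=K_0(n)$ and $c,C>0$ such that the following hold. In each part, the objectives are convex and satisfy Assumption A.

(i) For each $N\ge1$, there is $f\in\mathcal F_\beta(K_0)$ with $m=2$ and

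$$e_N(f)\ge cN^{-(3+\beta)/4}.$$

(ii) There is a single $f\in\mathcal F_\beta(K_0)$ with $m=2$ such that, for all $N\ge1$,

$$e_N(f)\ge cN^{-(3+\beta)/4}(\log(N+1))^{-3n-1}.$$

(iii) There is a single $f\in\mathcal F_1(K_0)\cap C^\infty$ with $m=2$ and bounded derivatives of every positive order such that, for all $N\ge1$,

$$e_N^0(f)\ge c/(N\log(N+1)).$$

(iv) For each $N\ge1$, there is $f\in\mathcal F_1(K_0)\cap C^\infty$ with $m\le C\sqrt N$ and $e_N(f)\ge c/N$. The derivatives of its objectives of each positive order are bounded independently of $N$.

**Proof.** Fix a smooth radial convex function $F$ that equals $|x|^2/2$ on $\mathbb B(0,4)$ and has constant radial derivative for $|x|\ge5$. Every objective below has the form $F+G$, where $G$ is supported in $\mathbb B(0,4)$ and $\|G\|_\beta\le1$, with $\beta=1$ in (iii) and (iv). Such objectives are convex and obey a common bound $K_0(n)$. Assumption A holds, since $x\cdot q(x)=|x|\,|q(x)|$ and $|q(x)|\ge4$ for $|x|\ge5$.

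For the pair $(F+G,F-G)$, at points of $\mathbb B(0,4)$ with $\nabla G\ne0$, the solution of (QOP($x$)) gives

$$b(x)=a(x)\nabla G(x),\qquad a(x)=\operatorname{proj}_{[-1,1]}\Big(-\frac{x\cdot\nabla G(x)}{|\nabla G(x)|^2}\Big).\tag{17}$$

Let $\chi$ be smooth, equal to $1$ on $\mathbb B(0,1)$, and supported in $\mathbb B(0,2)$. On $\mathbb B(\mathbf e_1,1/2)$, put $\omega(x)=x_2/x_1$. Note that $x\cdot\nabla\omega(x)=0$.

(i) Let $\mathbb B(z,2\rho)\subset\mathbb B(\mathbf e_1,1/2)$, $0<\ell\le\rho$, and $0<\delta\le1$. Define

$$G(x)=\chi\Big(\frac{x-z}\rho\Big)\Big(\delta\omega(x)+\frac{\delta^2\ell}4\cos\frac{x_1}\ell\Big).\tag{18}$$

The part containing $\omega$ has $C^3$ norm at most $C\delta\rho^{-3}$. The $j$th derivatives of the other part are at most $C\delta^2\ell^{1-j}$, $j\le3$. By interpolation,

$$\|G\|_\beta\le C\big(\delta\rho^{-3}+\delta^2\ell^{-1-\beta}\big).\tag{19}$$

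On $\mathbb B(z,\rho)$, put $s=\sin(x_1/\ell)$ and $v=\nabla\omega-\delta s\,\mathbf e_1/4$. Then $\nabla G=\delta v$ and $|v|\ge1/x_1$. The argument of the projection in (17) is $x_1s/(4|v|^2)$, whose modulus is at most $x_1^3/4<1$. Hence,

$$b(x)=\delta s\,\frac{x_1v}{4|v|^2}=\delta\sin(x_1/\ell)\,W(x)+O(\delta^2),\qquad W=\frac{x_1\nabla\omega}{4|\nabla\omega|^2}.$$

Thus, an oscillation of size $\delta^2$ in the gradients produces an oscillation of size $\delta$ in the drift.

The exact formula shows that $b$ has Lipschitz constant at most $C\delta/\ell$ on $\mathbb B(z,\rho)$. The field $W$ is smooth and bounded away from zero. For $x\in\mathbb B(z,\rho/2)$ and $\ell\le\rho/4$,

$$d(x)=2(\cos1-1)\,\delta\sin(x_1/\ell)\,W(x)+O(\delta^2+\delta\ell).$$

Take $S=\{x\in\mathbb B(z,\rho/2):|\sin(x_1/\ell)|\ge1/2\}$. If $\delta$ and $\ell/\rho$ are small, then $\operatorname{vol}S\ge c\rho^n$ and $|d|\ge c\delta$ on $S$. Apply Theorem 4.1(i), with a constant multiple of $\delta$ in place of $\delta$. For some $c_2>0$, we obtain

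$$e_N(f)\ge c_2\,\delta\ell\rho^{n/2},\quad\text{if }\max(\delta,\ \ell/\rho,\ \ell^2/\delta)\le c_2\text{ and }N\le c_2\rho^n\ell^{-2}.\tag{20}$$

This holds for every $f\in\mathcal F_\beta(K_0)$ that agrees with $(F+G,F-G)$ on $\mathbb B(z,\rho)$.

Choose $z=\mathbf e_1$, $\rho=1/4$, and $\delta=\kappa\ell^{(1+\beta)/2}$, with $\kappa>0$ so small that (19) gives $\|G\|_\beta\le1$. Then choose $\ell=\kappa'N^{-1/2}$, with $\kappa'>0$ so small that (20) applies for every $N$. This proves (i).

(ii) Let $G_j$ be the function (18) with

$$z_j=\mathbf e_1+\mathbf e_2/j,\qquad\rho_j=1/(10j^2),\qquad\ell_j=2^{-j},\qquad\delta_j=\ell_j^{(1+\beta)/2}/j.$$

For $j\ge3$, the balls $\mathbb B(z_j,2\rho_j)$ are disjoint and lie in $\mathbb B(\mathbf e_1,1/2)$. By (19), $\sum_j\|G_j\|_\beta<\infty$. Put $G=\sum_{j\ge j_0}G_j$. For large $j_0$, we have $\|G\|_\beta\le1$, and the first condition in (20) holds for all $j\ge j_0$.

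Given $N$, take the least $j\ge j_0$ with $N\le c_2\rho_j^n4^j$. Then $4^j\le CNj^{2n}$, and hence $j\le C\log(N+1)$. By (20),

$$e_N(f)\ge c\,j^{-n-1}\,4^{-j(3+\beta)/4}\ge c\,j^{-3n-1}N^{-(3+\beta)/4}.$$

(iii) Let $\gamma(t)=e^{-1/t}$ for $t>0$ and $\gamma(t)=0$ otherwise, and let $\Gamma$ be a primitive of $\gamma$. Define

$$G(x)=\kappa\,\chi(4(x-\mathbf e_1))\big(\Gamma(\omega(x))-(x_1-1)^2/2\big),$$

where $0<\kappa\le1/30$ is fixed so that $\|G\|_1\le1$. For small $\ell$, put $t=2/\log(1/\ell)$, so that $\gamma(t)=\sqrt\ell$. Let

$$S=\{x:\ \ell/3\le x_1-1\le2\ell/3,\ \ t\le x_2\le t+t^2,\ \ |(x_3,\dots,x_n)|\le1/8\}.$$

Then $\operatorname{vol}S\ge c\ell t^2$, and $\sqrt\ell\le\gamma(x_2)\le e\sqrt\ell$ on $S$.

Let $x\in S$ and $y\in\mathbb B(x,2\ell)$. As $\ell\to0$, we have uniformly $|y_1-1|\le3\ell$, $\omega(y)=x_2+O(\ell)$, and $\nabla\omega(y)=\mathbf e_2+o(1)$. Since $\ell/t^2\to0$, also $\gamma(\omega(y))=\gamma(x_2)(1+o(1))$. Thus,

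$$\nabla G(y)=\kappa\gamma(x_2)(\mathbf e_2+o(1)),\qquad -y\cdot\nabla G(y)=\kappa y_1(y_1-1).\tag{21}$$

Since $3e^2\kappa<1$, formula (17) gives $a(y)=\operatorname{sign}(y_1-1)$ whenever $|y_1-1|\ge\ell/3$ and $\ell$ is small. So $a$ takes the values $-1,1,1$ at $x-\ell\mathbf e_1$, $x$, $x+\ell\mathbf e_1$. It follows that

$$d(x)=-2\kappa\gamma(x_2)(\mathbf e_2+o(1)),\qquad |d(x)|\ge\delta:=\kappa\sqrt\ell.$$

On $\mathbb B(x,2\ell)$, the numerator in (17) is $O(\ell)$ and the denominator is comparable to $\ell$, by (21). Both have bounded gradients. Hence, $a$ has Lipschitz constant $O(1/\ell)$ there, and $b$ has Lipschitz constant $O(\delta/\ell)$.

Apply Theorem 4.1(ii) with $\ell=\kappa'N^{-1/2}$ and a small constant $\kappa'$. We get

$$e_N^0(f)\ge c\,\ell^{3/2}(\ell t^2)^{1/2}=c\,\ell^2t\ge c/(N\log(N+1)).$$

(iv) Let $P$ be a regular $m$-gon in the $(x_1,x_2)$-plane, with center $0$, circumradius $\kappa$, and vertices $p_1,\dots,p_m$. Put

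$$f_i(x)=F(x)-\chi(x/2)\,p_i\cdot x.$$

Fix $0<\kappa\le1/4$, independently of $m$, so that $\|f_i-F\|_1\le1$. All derivative bounds are then independent of $m$. On $\mathbb B(0,2)$, we have $b=-\operatorname{proj}_P$, which has Lipschitz constant $1$.

Let $m$ be large, and let $\ell=\kappa\sin(\pi/m)$ be half the length of an edge. At least $m/4$ edges can be written as $[p,p+2\ell v]$, with $|v|=1$ and $v_1\ge1/2$. For such an edge, let $\nu$ be its outer unit normal in the plane, and consider the points

$$x=p+sv+h\nu+z,\qquad0\le s\le\ell/4,\quad1/2\le h\le1,\quad|z|\le1/2,$$

with $z$ orthogonal to the plane. These sets are disjoint up to null sets. Their union $S$ has volume at least $cm\ell\ge c$, and its $2\ell$-neighborhood lies in $\mathbb B(0,2)$.

The planar normal cone of $P$ at $p$ has opening $2\pi/m$, and $\frac14\tan(2\pi/m)\ge\ell$. Therefore,

$$\operatorname{proj}_P(p+s'v+h'\nu+z)=p+\max(s',0)\,v,\qquad\text{for }-\ell\le s'\le2\ell,\ h'\ge1/4.$$

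This formula applies to $x$ and to $x\pm\ell\mathbf e_1$. It gives $|d(x)|=\ell v_1-s\ge\ell/4$. Apply Theorem 4.1(i) with $\delta=\ell/4$, $A=4$, and $m=\lceil C\sqrt N\rceil$ for a large constant $C$. We obtain $e_N(f)\ge c\ell^2\ge c/N$. □

Theorem 3.1 and Theorem 4.2(i) prove (1). Hence, on the classes $\mathcal F_\beta(K)$ with $K\ge K_0$, neither a stepsize control nor the use of time integrals improves the worst-case order of the equidistant Euler method. That order is $3/4$ at the smoothness assumed in Ref. 1, and it reaches $1$ only at $\beta=1$. By parts (iii) and (iv), no further smoothness raises it above $1$ if the observation times are fixed in advance or if the bound is to be uniform in $m$.

These results concern pathwise accuracy on a finite horizon, with $n$ and $\epsilon$ fixed. They leave open whether adaptive methods can exceed order $1$ for a fixed number of $C^\infty$ objectives.
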